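# A Polylogarithmic Bound for the Average Number of Iterations of an Interior-Point Method under Every Rotation-Symmetric Distribution

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

We study linear programs

$$\text{maximize } v^Tx\ \text{ subject to } a_1^Tx\le1,\dots,a_m^Tx\le1,\qquad x\in\mathbb R^n,\quad m\ge n\ge3. \tag{P}$$

The feasible region is called $X$. In Borgwardt's Rotation-Symmetry-Model (RSM) [3], the vectors $a_1,\dots,a_m,v$ are independent and share a rotation-invariant distribution on $\mathbb R^n\setminus\{0\}$. Their lengths may have any distribution. Almost surely (P) is unbounded or has a unique optimal point $x_{opt}$, which is a nondegenerate vertex. To *solve* (P) means to return $x_{opt}$ or an improving ray.

Huhn and Borgwardt [9] treated the uniform distribution on the sphere. They considered an interior-point method (IPM) with worst-case reduction factor $1-1/R(m)$, started at a suitable point and backed up by the simplex method. For fixed $n$ and $m\to\infty$ they bounded the average number of iterations by $R(m)\,O(\ln m)$. For classical path-following methods this is $O(\sqrt m\ln m)$. Phase I and termination are analysed in [10].

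In these papers, and in [1], [5], [18] for other models, randomness controls the accuracy that has to be reached. The progress per iteration remains that of the worst case. The method of Lee and Sidford [12] replaces $\sqrt m$ by $\sqrt n$, up to logarithms. Mizuno, Todd and Ye [16] anticipated much faster progress, but under a heuristic assumption. The recent method [11] has logarithmically many outer iterations, each containing polynomially many sequential coordinate steps. The strongly polynomial algorithms announced in 2026 (see [13]) have bounds of high degree.

Our main result, Theorem 9, removes both the square root and the restriction to one distribution:

*One algorithm solves (P) in at most $(\ln m)^C$ iterations on average, for every distribution of the RSM and all $m\ge n\ge3$. The constant $C$ is absolute. The bound includes the start, the termination and the unbounded instances.*

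The lengths $\|a_j\|$ may even be prescribed by an adversary who does not see the directions.

We use exact real arithmetic with square roots. An *iteration* is a Newton, gradient or ellipsoid step. It needs $O(1)$ products with the constraint matrix, $O(m)$ scalar function values and at most one linear system of order $O(n)$. The result concerns a particular method, with a non-logarithmic barrier and an outer search. The exponent $C$ is large and we do not compute it. If $n$ is below a fixed power of $\ln m$, ellipsoid steps alone suffice, so the substance lies in large $n$.

General lengths cause two difficulties. They may spread over arbitrarily many orders of magnitude, and $x_{opt}$ may be almost orthogonal to $v$. We therefore search for the values of two linear forms at $x_{opt}$, and apply the IPM with these values fixed. Section 2 introduces this auxiliary problem. Section 3 describes a random point of its barrier path. Section 4 shows that every slack moves slowly along the path. Section 5 supplies geometric facts on (P), and Section 6 assembles the algorithm.

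Several ideas have earlier sources. Section 3 uses a Kac–Rice computation, as do [2] and [15] in statistics. Its Gaussian vector $\xi$ and the deletion of variables in Section 4 come from the cavity method (compare [6]). Recentering at a geometric median is used in [4], and quadratic continuation of a barrier in [14].

**Notation and tools.** We condition on all lengths, scale $v$ to length $\sqrt n$, and put $g_j=\sqrt n\,a_j/\|a_j\|$ and $b_j=\sqrt n/\|a_j\|$. Thus $X=\{x\mid Gx\le b\}$, where $b$ is fixed and $g_1,\dots,g_m,v$ are independent and uniform on the sphere of radius $\sqrt n$. For a unit vector $u$, the variable $g_j^Tu$ has a density $f(t)\propto(1-t^2/n)^{(n-3)/2}$ with $f\le1$, and it exceeds $t\ge0$ with probability at most $e^{-t^2/2}$.

The letters $c,C$ denote positive absolute constants, and $\varphi,\varphi_d$ are standard normal densities. We write $\|p\|_w^2=\sum w_jp_j^2$. An index set as subscript selects rows.

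Besides the inequalities of Chernoff, Bernstein and Hoeffding we use the following. Here $B$ is a standard Gaussian $p\times p'$ matrix.

- **(G1)** For fixed $M$, $\|MB\|\le\|M\|_F+\|M\|(\sqrt{p'}+t)$ with probability at least $1-e^{-t^2/2}$ [8, §10].
- **(G2)** For a closed set $\Omega$ of unit vectors, $\min_{y\in\Omega}\|By\|\ge\sqrt{p-1}-E\max_{y\in\Omega}\xi^Ty-t$ with the same probability, where $\xi$ is standard Gaussian [7].
- **(G3)** If $k=p'-p\ge4$, then $\|B^+\|\le e^2\sqrt{p'}/k$ with probability at least $1-e^{-k}$ [8, §10].
- **(T)** A convex 1-Lipschitz function of independent variables in $[-1,1]$ deviates from its median by $t$ or more with probability at most $4e^{-t^2/16}$ [17].

## 2 An Auxiliary Problem and a Barrier Algorithm

In Sections 2–4, $L\ge\ln m$ is an integer exceeding a large absolute constant. We assume

$$n\ge L^{2C_1},\qquad m\ge N:=\lceil1.1n\rceil,\qquad b\in[0,L]^m\text{ fixed}.$$

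The barrier parameter $\kappa$ runs from $\kappa_1=L^{-C_1}$ down to $\kappa_2=L^{C_1}/n$, and $K:=n\kappa$.

The symbol $\Lambda$ denotes a fixed power of $L$, which may change from one occurrence to the next. In Lemma 1 through Theorem 6 its exponent does not depend on $C_1$, which is chosen last. Hence $\Lambda\kappa$ and $\Lambda/K$ are as small as we need. An event holds *with high probability* (w.h.p.) if it fails with probability at most $e^{-cL^2}$. We may intersect $m^C$ such events.

Let $J=\{1,\dots,N\}$, let $\omega$ be its indicator vector, and put $\ell=G^T\omega/\sqrt n$. Fix $\gamma\in\mathbb R^2$ with $1/L\le\|\gamma\|_\infty\le2$. Set

$$\mathcal A=\{x\mid v^Tx=\gamma_1\sqrt n,\ \ell^Tx=\gamma_2\sqrt n\},\qquad\mathcal U=\{v,\ell\}^\perp .$$

The auxiliary problem is

$$\theta^*(\gamma)=\min\{\theta\mid s:=b+\theta\mathbf 1-Gx\ge0,\ x\in\mathcal A\}.\tag{Q}$$

We use the functions

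$$Y_j(s)=\kappa\Big(\frac s\kappa\Big)^{-1/2}\Big(1+\frac s\kappa\Big)^{-L^2}+\omega_j\frac{\kappa^3}s .$$

Let $\phi_j(s)$ be the integral of the first summand over $[s,\infty)$, minus $\omega_j\kappa^3\ln s$. Then $\phi_j'=-Y_j$. The *path* consists of the minimizers $(x,\theta)\in\mathcal A\times\mathbb R$ of

$$\Phi_\kappa=\sum_j\big(\omega_js_j+\phi_j(s_j)\big).$$

Here $\omega^Ts=N\theta+\text{const}$. The slope of $\phi_j$ at $0$ is infinite, so $s>0$ on the path. Put $y_j=Y_j(s_j)$, $w_j=-Y_j'(s_j)$ and $W=\operatorname{diag}(w)$. The optimality conditions are

$$\mathbf 1^Ty=N,\qquad G^T(y+\nu\omega)+y_0v=0\tag{1}$$

for some scalars $\nu,y_0$. Directly from the definition,

$$\frac{y_j}{2s_j}\le w_j\le\Lambda\frac{y_j}{s_j},\qquad|\kappa\,\partial_\kappa Y_j|\le\Lambda Y_j,\qquad\Big|\frac{d\ln w_j}{d\ln s_j}\Big|\le L^2+2,\tag{2}$$

$$y_j\le\alpha\ \Longrightarrow\ s_j\ge\kappa^3/(\Lambda\alpha^2)\qquad\text{for }\alpha\ge\kappa.\tag{3}$$

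Row $j$ is *near* if $s_j\le\kappa$, and *far* otherwise. For far rows the first summand of $Y_j$ contributes at most $\Lambda2^{-L^2}$ to $y_j$, $s_jy_j$ and $w_j$. This is negligible against every power of $1/m$ that occurs.

The parameters of the following algorithm are fixed in the proof of Theorem 7.

**Algorithm PATH**

*Start:* Set $\kappa=\kappa_1$. Continue each $\phi_j$ to the left of a threshold $\underline s$ by its second-order Taylor polynomial. Minimize the resulting function by the gradient method.

*Typical step* (until $\kappa=\kappa_2$), with current slacks $\hat s$:

1) Reduce $\ln\kappa$ by $1/\Lambda$.
2) Continue each $\phi_j$ in the same way outside $[e^{-1/L^2}\hat s_j,\ e^{1/L^2}\hat s_j]$.
3) Make $O(L)$ Newton steps with step size $1/3$, all using the Hessian at $\hat s$.

*Termination:* Turn the constraints with $y_j>\Lambda\kappa$ into equations. Solve the rest of (Q) by the ellipsoid method.

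**Lemma 1:** *W.h.p. the following holds, with an absolute $\varepsilon_0>0$.*

*a) We have $n\le\|\ell\|^2\le2n$, $\|G_J\|\le3\sqrt n$, and $\|G_T\|\le\Lambda\sqrt n$ whenever $|T|\le n$. Any two of $g_1,\dots,g_m,v,\ell$ have an inner product of modulus at most $\Lambda\sqrt n$.*

*For all unit vectors $u$ and all $|\alpha|,|\beta|\le n$, the vector $\sigma=\alpha b+\beta\mathbf 1-Gu$ satisfies:*

*b) At least $n/20$ indices $j\in J$ have $|\sigma_j|\ge\varepsilon_0$.*

*c) If $\sigma\ge0$, then at most $\Lambda n$ indices have $\sigma_j\le1/L$.*

*Proof.* a) The rows become Gaussian after multiplication by independent factors, which are $1+O(L/\sqrt n)$ w.h.p. Apply (G1), the concentration of Gaussian lengths, the tail bound for $f$ and union bounds.

b) Use a net of mesh $\varepsilon_0/30$ for $u$, and a grid of polynomial size for $(\alpha,\beta)$ whose rounding error in $\sigma$ is at most $\varepsilon_0$. By a), rounding $u$ changes at most $n/100$ entries of $\sigma_J$ by more than $\varepsilon_0$. A counterexample therefore gives a net point with $1.04n$ entries of modulus at most $3\varepsilon_0$. This has probability at most $n^C(C/\varepsilon_0)^n2^N(6\varepsilon_0)^{1.04n}\le e^{-n}$ for small $\varepsilon_0$.

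c) There is a net of size $e^{CnL}$ with rounding error at most $1/L$ in every entry. At a net point let $p_j=P(-1/L\le\sigma_j\le2/L)$ and $p_j'=P(\sigma_j<-1/L)$. Since $|(\ln f)'|\le CL$ on $[-2L,2L]$, we have $p_j\le Cp_j'+1/m$. If $Z$ counts the entries in $[-1/L,2/L]$, then for small $c$

$$E\big[e^{cZ}\,1_{\{\sigma\ge-1/L\}}\big]=\prod_j\big(1-p_j'+(e^c-1)p_j\big)\le e .$$

Markov's inequality and a union bound finish the proof. ∎

We note two consequences of a) and b). For all $u$ and $\vartheta$,

$$\|G_Ju\|_1\ge cn\|u\|,\qquad\#\{j\in J:|\vartheta-g_j^Tu|\ge c\|(u,\vartheta)\|\}\ge n/20.\tag{4}$$

For the second claim use b) if $|\vartheta|\le10\|u\|$, and $\|G_J\|\le3\sqrt n$ otherwise.

Let $x^0$ be the point of $\mathcal A$ in $\operatorname{span}(v,\ell)$. It is linear in $\gamma$, and $\|Gx^0\|_\infty\le\Lambda\|\gamma\|$ by a). Every $x\in\mathcal A$ has $\operatorname{dist}(x,\mathcal U)=\|x^0\|\ge1/\Lambda$. Taking inner products with $x^0$ for $\gamma=(1,0)$ and $\gamma=(0,1)$ gives

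$$G^T(q+\nu'\omega)+q_0v=0\ \Longrightarrow\ n|\nu'|+\sqrt n\,|q_0|\le\Lambda\|q\|_1.\tag{5}$$

By (4), $\Phi_\kappa$ is coercive and strictly convex, so the path is well defined.

**Lemma 2:** *On the event of Lemma 1, every point of the path satisfies*

$$|\theta|,|\nu|\le\Lambda,\qquad|y_0|\le\Lambda\sqrt n,\qquad1/\Lambda\le\|x\|\le\Lambda,\qquad\|y+\nu\omega\|\ge\sqrt n/\Lambda.$$

*At most $\Lambda n$ rows are near, and at least $n/20$ rows of $J$ are far.*

*Proof.* The bounds on $\nu$ and $y_0$ follow from (1) and (5). Splitting into near and far rows gives $0\le s^Ty\le3n$. Also $s^Ty=y^T(b-Gx^0)+N\theta$, so $|\theta|\le\Lambda$. Then $\omega^Ts\le\Lambda n$ and $\|G_Jx\|_1\le\Lambda n$, and (4) gives $\|x\|\le\Lambda$. The two counts follow from Lemma 1 with $\sigma=s/\|x\|$.

Far rows have $y_j\le2\kappa^2$, and the near rows carry $y$-mass at least $n$. So $\|y\|\ge\sqrt n/\Lambda$. Finally $\|y+\nu\omega\|$ is at least $\|y\|-|\nu|\sqrt N$, and also at least $\sqrt{n/20}\,(|\nu|-2\kappa^2)$. ∎

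**Remark (rounding):** By (3) and Lemma 2 all slacks lie in $[m^{-C},m^C]$. By (4) the logarithmic terms make the Hessian of $\Phi_\kappa$ at least $m^{-C}I$ on $\mathbb R^{n+1}$. Near the path the derivatives of order at most three are bounded by $m^C$.

Perturb $\kappa$, the scalars $\theta,\nu,y_0$, or a well-conditioned system of linear side conditions by $m^{-C'}$. By the implicit function theorem, the solutions and multipliers then change by at most $m^{C-C'}$, and $s_j,y_j,w_j$ change by factors $1\pm m^{C-C'}$. The same holds for least-squares problems with this Hessian. We can therefore pass to nets of mesh $m^{-C'}$ with negligible error.

## 3 The Random Structure of a Point on the Path

Define the norms

$$|r|_K=\frac{\|r\|_1}K+\frac{\|r\|}{\sqrt K},\qquad\|q\|_*=\frac{\|q\|_1}n+\frac{\|q\|}{\sqrt n}+\frac{\|q\|_\infty}{\sqrt K}.$$

**Theorem 3:** *For each $\kappa\in[\kappa_2,\kappa_1]$ the following holds w.h.p.*

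*a) We have $\|y\|_\infty,\|Gx\|_\infty\le\Lambda$ and $s^Ty\le\Lambda K\kappa^2$. For every $\alpha\ge\kappa$, at least $n-\Lambda n\alpha$ of the $y_j$ exceed $\alpha$.*

*b) There is an index set $F$, on which $s_j\ge\kappa/\Lambda$, such that every $q$ with $G^Tq\in\operatorname{span}(v,\ell)$ satisfies*

$$\|q\|_*\le\Lambda\big(|q_F|_K+|\mathbf 1^Tq|/n\big).$$

*c) There is a subspace of dimension at least $K/\Lambda$ whose elements satisfy $G^Tq=0$, $\mathbf 1^Tq=0$ and $\|q\|_{1/w}\le\Lambda\sqrt\kappa\,\|q\|$.*

The proof compares the data, as seen from $x$, with independent Gaussian data.

Write $v$ as a positive multiple of a standard Gaussian vector $g_0$, and rescale $y_0$ accordingly. The factor lies in $[1/2,2]$ w.h.p. Round $(\theta,\nu,y_0)$ to a grid of mesh $m^{-C}$ on which $|y_0|\ge m^{-C}$. By the Remark, the equation

$$\sum_{j=0}^m\tilde y_jg_j=0,\qquad\tilde y_0=y_0,\qquad\tilde y_j=Y_j(b_j+\theta-g_j^Tx)+\nu\omega_j\quad(j\ge1),\tag{6}$$

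has a solution $x$ with practically the same slacks. So it suffices to fix a grid point and to study (6).

Put $R=\|x\|$, $t_j=g_j^Tx/R$ and $d=n-1$. The pair $(R,t)$ determines $s,y,w$. Call a solution *admissible* if the conclusions of Lemma 2 hold, $|\mathbf 1^Ty-N|\le1$ and $\|t_J\|\le3\sqrt n$. The rounded solution is admissible, since Lemma 1 applies to it too. Near rows have $|t_j|\le\Lambda$, far rows of $J$ have $|\tilde y_j|\le\Lambda$, and the other far rows are negligible. Thus admissibility implies

$$\|\tilde y\|_1\le\Lambda n,\qquad\sum_{j\ge1}t_j^2\tilde y_j^2\le\Lambda\|\tilde y\|^2.\tag{7}$$

Let $\tau$ be the least integer power of $1+1/n$ with $\tau\|\tilde y\|\ge\sqrt d$. Then $\tau\le\Lambda$, and $\tau$ has at most $m^C$ possible values. Set

$$\chi=\tau R,\qquad\xi_j=t_j+\tau\tilde y_j,\qquad P_j=\frac{\chi w_j}{1+\chi w_j}.$$

Let $G^\perp$ be the $(m+1)\times d$ matrix of the components of $g_0,\dots,g_m$ orthogonal to $x$. For $j\ge1$ its rows are $\rho_j\sqrt d\,u_j$, with $\|u_j\|=1$ and $\rho_j^2=(n-t_j^2)/d$. Put $\eta_0=y_0$ and $\eta_j=\rho_j\tilde y_j$. A *lifting* is any matrix

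$$\Gamma=D^{-1}G^\perp+\eta h^T,\qquad h\in\mathbb R^d,$$

where $D$ is diagonal, $D_{00}=1$, and $D_{jj}=\rho_j\sqrt d/r_j$ with $|r_j-\sqrt d|\le L$.

The function $\ln(f/\varphi)$ is $O(1/n)$ at $0$ and has derivative $t(3-t^2)/(n-t^2)$. Hence $\bar f(t):=\varphi(t)\cdot(f/\varphi)(\min(|t|,L))$ dominates $f$ and has mass at most $1+1/m$. Moreover $\ln(\bar f/\varphi)$ is bounded by $\Lambda/n$ and is $\Lambda/n$-Lipschitz. After normalization we regard $\bar f$ as a probability density.

**Lemma 4:** *There is a fixed power $\Lambda_0$ of $L$ with the following property. Let $\mathcal X(R,\tau)\subset\mathbb R^m$ have probability at least $1-e^{-\Lambda_0}$ for independent entries of density $\bar f$. Let $\mathcal G(R,t)$ be a set of $(m+1)\times d$ matrices, invariant under orthogonal maps of $\mathbb R^d$, with Gaussian probability at least $1-e^{-\Lambda_0}$.*

*Then w.h.p. an admissible solution of (6), if there is one, has $(\xi_1,\dots,\xi_m)\in\mathcal X$, has a lifting in $\mathcal G$, and satisfies*

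$$\Big|\sum_jP_j-d\Big|\le\Lambda\Big(1+\big(\textstyle\sum_jP_j(1-P_j)\big)^{1/2}\Big).\tag{8}$$

*Proof.* Let Bad be the exceptional event. Put $\Delta(R,t)=1$ if $\xi\notin\mathcal X$ or (8) fails, and $\Delta=e^{-\Lambda_0}$ otherwise.

*Step 1: from $g_0$ to $x$.* For fixed $G$, equation (6) gives $g_0$ as a multiple of the gradient of a strictly convex function of $x$. This map is injective, with Jacobian $|y_0|^{-n}\det(G^TWG)$. By rotation invariance we may evaluate the resulting integral at $x=Re_1$. There the $u_j$ are independent and uniform, and row $0$ of $G^\perp$ is

$$u_0=-\sqrt d\sum_{j\ge1}\eta_ju_j/\eta_0.$$

Put $H(r)=\sum_{j\ge1}w_jr_j^2u_ju_j^T$ and $\bar r=\sqrt d\,\mathbf 1$. Fischer's inequality and $\rho_j^2\le1+1/d$ give $\det(G^TWG)\le m^C\det H(\bar r)$. Hence

$$P(\mathrm{Bad})\le m^C|S^d|\int R^d\,E_t[\varphi(t_0)\,\mathcal I]\,dR,\qquad\mathcal I=E_u\big[1_{\rm Bad}\,|\eta_0|^{-d}\varphi_d(u_0)\det H(\bar r)\big].$$

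*Step 2: from spheres to Gaussians.* Fix an admissible $(R,t)$. Consider the map

$$(r_1u_1,\dots,r_mu_m,h)\mapsto\Gamma,\qquad\Gamma_0=u_0+\eta_0h,\qquad\Gamma_j=r_ju_j+\eta_jh.$$

It is injective, because $h$ is the unique minimizer of $\frac12\|\Gamma_0-\eta_0h\|^2+\sqrt d\sum_{j\ge1}\|\Gamma_j-\eta_jh\|$. By a Schur complement its Jacobian is $|\eta_0|^{-d}\det M(r)$, where

$$M(r)=\eta_0^2I+\sum_{j\ge1}\eta_j^2\frac{\sqrt d}{r_j}(I-u_ju_j^T).$$

The inequality $\prod(1-\mu_i)\ge1-\sum\mu_i$ for $\mu_i\in[0,1]$ gives

$$\det M(\bar r)\ge\eta_0^2\|\eta\|^{2d-2}\ge m^{-C}\|\eta\|^{2d}.$$

The Gaussian density of $\Gamma$ equals $\varphi_d(u_0)\prod_j\varphi_d(r_ju_j)$ times $\exp(-h^Tz-\|\eta\|^2\|h\|^2/2)$, for a vector $z$ not depending on $h$. The integral of the last factor over $h$ is at least $(2\pi)^{d/2}\|\eta\|^{-d}$.

Let $T$ run through the $(d-1)$-subsets of $\{1,\dots,m\}$, and define

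$$\Psi(\Gamma)=\sum_T\det(\Gamma_T\Gamma_T^T)\prod_{j\in T}w_j,\qquad\mathcal E(w)=\sum_T\prod_{j\in T}w_j.$$

By Cauchy–Binet, $\Psi$ is the $(d-1)$-st elementary symmetric function of the eigenvalues of $\sum_{j\ge1}w_j\Gamma_j\Gamma_j^T$. As a quadratic form on $h^\perp$ this matrix agrees with $H(r)$. Interlacing gives $\Psi\ge\det H(r)/\|H(r)\|$.

Now restrict the $\chi_d$-distributed radii to $|r_j-\sqrt d|\le L$, which keeps at least half of their mass. Then $\|H(r)\|\le m^C$ and $|E\ln(r_j/\sqrt d)|\le C/d$. The product $\det M(r)\det H(r)$ is a polynomial in the $r_j^2$ and $1/r_j$ with nonnegative coefficients. Its logarithm is therefore convex in $(\ln r_j)_j$, with a gradient of $\ell_1$-norm at most $3d$. Jensen's inequality gives

$$E_r[\det M(r)\det H(r)]\ge c\det M(\bar r)\det H(\bar r).$$

On Bad, all these $\Gamma$ lie in a fixed set of Gaussian measure at most $\Delta$. For Gaussian $\Gamma$, each $\det(\Gamma_T\Gamma_T^T)$ is a product of independent $\chi^2$-variables with $2,\dots,d$ degrees of freedom. Its $L^2$-norm is at most $Cd\cdot d!$. Combining these estimates with Cauchy–Schwarz,

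$$\mathcal I\le m^C(2\pi)^{-d/2}\|\eta\|^{-d}\,d!\,\mathcal E(w)\sqrt\Delta .$$

*Step 3: from $t$ to $\xi$.* Stirling's formula gives $|S^d|(2\pi)^{-d/2}d!\le m^C(d/e)^{d/2}$. By (7), $\|\eta\|^2\ge(1-\Lambda/n)\|\tilde y\|^2$, so $(R\sqrt d/\|\eta\|)^d\le e^\Lambda\chi^{d-1}$.

Equation (6) implies $\sum_{j\ge0}t_j\tilde y_j=0$, hence $\sum_{j\ge0}\xi_j^2=\sum_{j\ge0}t_j^2+d+O(1)$. Also $\|\xi-t\|_1\le\Lambda n$ by (7). The properties of $\bar f$ now give

$$e^{-d/2}\varphi(t_0)\prod_{j\ge1}f(t_j)\le e^\Lambda\prod_{j\ge1}\bar f(\xi_j).$$

For fixed $(R,\tau)$ the map $t_j\mapsto\xi_j$ is increasing with derivative $1+\chi w_j$. Therefore

$$P(\mathrm{Bad})\le e^\Lambda\sup_{R,\tau}\int\sqrt\Delta\ \frac{\chi^{d-1}\mathcal E(w)}{\prod_j(1+\chi w_j)}\ \prod_j\bar f(\xi_j)\,d\xi ,$$

where we integrate over the images of admissible $t$ belonging to $\tau$. This $\Lambda$ does not depend on $\Lambda_0$.

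The fraction is the probability that independent Bernoulli variables with means $P_j$ sum to $d-1$. By Bernstein's inequality it is at most $e^{-\Lambda_0}$ when (8) fails with the factor $C\Lambda_0$. So $P(\mathrm{Bad})\le Ce^{\Lambda-\Lambda_0/2}$, and we choose $\Lambda_0\ge2\Lambda+2L^2$. ∎

*Proof of Theorem 3. Step 1: counting rows.* With $\beta_j=(b_j+\theta+\chi\nu\omega_j)/R$ we have

$$z_j:=\chi y_j-s_j=R(\xi_j-\beta_j).$$

Divide the rows into the classes $\beta_j\le-C_*$ and $\beta_j>-C_*$, for a large constant $C_*$. The set $\mathcal X$ is defined by two requirements:

- $\|\xi\|_\infty\le\Lambda$.
- For either class and every interval $I$, the number of its rows with $\xi_j-\beta_j\in I$ lies between $\mu/2-\Lambda$ and $2\mu+\Lambda$, where $\mu$ is its mean under $\bar f$.

Chernoff's bound gives the required probability. Only endpoints at which the mean counting function is an integer need to be checked. From now on we assume the conclusions of Lemma 4.

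By (8), $0.9n\le\sum P_j\le1.1n$. The far rows contribute at most $\Lambda n\kappa$ to this sum. So at least $n/2$ rows are near, and they have $z_j\ge-\kappa$. If $z_j>0$, then $P_j\ge1/3$ by (2). So at most $4n$ rows have $z_j>0$.

The $n/20$ far rows of $J$ and $\|\tau\tilde y\|^2\le2n$ show that $\tau|\nu|\le C$. Thus $\|\tau y\|^2\le Cn$. Under $\bar f$, a row of the first class has $\xi_j-\beta_j\ge C_*$ with probability at least $1/2$, and this inequality forces $\tau y_j\ge C_*$. For large $C_*$ the first class therefore has at most $n/4$ rows.

In the second class $P(\xi_j-\beta_j\ge-1/L)\le C\varphi(\beta_j)+1/m$, and at least $n/4$ of its rows are near. Hence $\Sigma:=\sum_j\varphi(\beta_j)\ge cn$. For $I\subset[-1/L,1/L]$ the mean count over all rows lies between $c\Sigma|I|-1$ and $C\Sigma|I|+1$. The choice $I=(0,1/L]$ shows $\Sigma\le\Lambda n$.

On near rows $\tau y_j=\xi_j-t_j-\tau\nu\omega_j\le\Lambda$, and the same bound is trivial on far rows. It follows that $d\le\|\tau\tilde y\|^2\le\Lambda n(\tau+\tau^2)$. So $1/\Lambda\le\chi\le\Lambda$ and $\|y\|_\infty,\|Gx\|_\infty\le\Lambda$.

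For $\alpha\ge\kappa$ we obtain

$$\#\{j\text{ near}:y_j\le\alpha\}+\#\{j\in J\text{ far}:s_j\le\alpha\}\le\Lambda n\alpha.\tag{9}$$

Indeed, these rows have $|z_j|\le\Lambda\alpha$. If $\Lambda\alpha>R/L$, the total counts suffice.

There are also at least $K/\Lambda$ *middle* rows, defined by $0<z_j\le\kappa$. They are near and have $y_j\le\Lambda\kappa$. By (2) and (3) they satisfy $1/\Lambda\le w_j\le\Lambda$ and $\min(P_j,1-P_j)\ge1/\Lambda$.

*Step 2: two index sets.* From $y_j\le\Lambda$ we get $s_j\le\Lambda\kappa^3/y_j^2$. Summing over dyadic ranges of $y_j$ with (9) gives $s^Ty\le\Lambda n\kappa^3$. The far rows contribute $O(n\kappa^3)$ to this.

For a power $\Lambda_1$ of $L$ put

$$A=\{j:y_j\ge\Lambda_1\kappa\},\qquad F=\{1,\dots,m\}\setminus A,\qquad S=\{j\text{ near}:w_j\ge1/\Lambda_1\}\supset A.$$

On $A$ we have $1/w_j\le\Lambda(\kappa/y_j)^3$. Near rows outside $S$ have $y_j\le2\kappa$, and far rows have $w_j=\omega_j\kappa^3/s_j^2$ up to a negligible term. Dyadic summation with (9) gives, with $\Lambda$ independent of $\Lambda_1$,

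$$\sum_{A}(1-P_j)\le\Lambda\sum_A\frac1{w_j}\le\frac{\Lambda K}{\Lambda_1^2},\qquad\sum_{j\notin S}P_j\le\frac{\Lambda K}{\Lambda_1}+\Lambda K\kappa .$$

Fix $\Lambda_1$ so large that the middle rows lie in $S\setminus A$ and outweigh both sums. Then

$$|A|+K/\Lambda\le\sum P_j\le|S|-K/\Lambda.$$

By (9), $|S\setminus A|\le\Lambda K$. Hence $\sum P_j(1-P_j)\le\Lambda K$, and the right side of (8) is at most $\Lambda\sqrt K$. We conclude that

$$k:=d-|A|-1\ \text{ and }\ k':=|S|-d\ \text{ lie in }[K/\Lambda,\Lambda K],\qquad\sum_S1/w_j\le\Lambda K.$$

In particular at least $n$ rows are near, and (9) completes a). Note that $|D_{jj}-1|\le\Lambda/\sqrt n$ for every lifting.

*Step 3: the choice of $\mathcal G$.* The sets $A,F,S$ depend only on $(R,t)$. If the conclusions so far fail, let $\mathcal G$ consist of all matrices. Otherwise let $\Gamma$ be Gaussian. Put $A'=A\cup\{0\}$ and $Z=(\Gamma_{A'}^T)^+$, and let $\Pi$ project onto the $k$-dimensional kernel of $\Gamma_{A'}$. We define $\mathcal G$ by the properties (10)–(12) below, which hold with probability at least $1-e^{-\Lambda_0}$.

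By (G3), $\|Z\|\le\Lambda\sqrt n/K$. The rows of $Z$ have length at most $\Lambda/\sqrt K$, because their inverse squared lengths are $\chi^2_{k+1}$-distributed.

Let $M$ be $\Pi$, $Z$ or a row of $Z$. It is independent of $\Gamma_F$. By (G1), $\|M\Gamma_T^T\|\le\|M\|_F+\Lambda\sqrt K\|M\|$ for all $T\subset F$ with $|T|\le\lceil K\rceil$. Cut a vector $r$ into blocks of this size in order of decreasing modulus. The Euclidean norms of the blocks sum to at most $\sqrt K|r|_K$. So for all $r$,

$$\|\Pi\Gamma_F^Tr\|\le\Lambda K|r|_K,\qquad\|Z\Gamma_F^Tr\|\le\Lambda\sqrt n\,|r|_K,\qquad\|Z\Gamma_F^Tr\|_\infty\le\Lambda\sqrt K|r|_K.\tag{10}$$

The vector $\Gamma_F^T\omega_F$ has independent Gaussian entries of variance $|J\cap F|\in[n/10,N]$. Since $\|\Gamma_J\|\le3\sqrt n$, it differs from $o:=\Gamma_F^T(D\omega)_F$ by at most $\Lambda\sqrt n$, for every permitted $D$. Hence

$$\|\Pi o\|\ge\sqrt{nK}/\Lambda,\qquad\|Zo\|\le\Lambda n/\sqrt K,\qquad\|Zo\|_\infty\le\Lambda\sqrt{n/K}.\tag{11}$$

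Finally, $\ker\Gamma_S^T$ is distributed like the range of a Gaussian $|S|\times k'$ matrix $B$. By (G2) the least singular value of $B$ is at least $\sqrt n/4$. By (G1), $\|W_S^{-1/2}B\|\le\Lambda\sqrt K$. Thus

$$\|p\|_{1/w}\le\Lambda\sqrt\kappa\,\|p\|\qquad\text{for }p\in\ker\Gamma_S^T.\tag{12}$$

*Step 4: back to $G$.* Take a lifting in $\mathcal G$. For c) use the vectors $q=D^{-1}p$ with $p\in\ker\Gamma_S^T$ and $\eta^Tp=t^Tq=\mathbf 1^Tq=0$. They form a space of dimension at least $k'-3$.

For b) let $G^T(q+\nu'\omega)+q_0g_0=0$, and put $\hat q=(q_0,q+\nu'\omega)$. Since $\eta^TD\tilde y>0$, there is a $\beta$ such that $p=D(\hat q-\beta\tilde y)$ is orthogonal to $\eta$. Then $\Gamma^Tp=0$. With $r=(D(q-\beta y))_F$ and $\nu''=\nu'-\beta\nu$ this reads

$$\Gamma_{A'}^Tp_{A'}=-\Gamma_F^Tr-\nu''o.$$

Applying $\Pi$ gives $|\nu''|\le\Lambda\sqrt{K/n}\,|r|_K$, by (10) and (11). Applying $Z$ then gives $\|p_{A'}\|_*\le\Lambda|r|_K$. So $\|q-\beta y\|_*\le\Lambda|r|_K$, and summing the coordinates yields

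$$|\beta|\le|\mathbf 1^Tq|/n+\Lambda|r|_K.$$

On $F$ we have $y_j\le\Lambda\kappa$, hence $s_j\ge\kappa/\Lambda$ by (3). Therefore $\|y_F\|_1\le\Lambda s^Ty/\kappa\le\Lambda K\kappa$ and $|y_F|_K\le\Lambda\kappa$. This gives $|r|_K\le2|q_F|_K+\Lambda\kappa|\beta|$. Since $\Lambda\kappa$ is small, $|\beta|$ and $|r|_K$ are both at most $\Lambda(|q_F|_K+|\mathbf 1^Tq|/n)$. Together with $\|y\|_*\le\Lambda$ this proves b). ∎

## 4 The Speed of the Path and the Resulting Number of Iterations

For a subspace $E$, the *restricted problem* minimizes $\Phi_\kappa$ under the additional condition $x\perp E$. It depends only on the components of the data orthogonal to $E$. If $E$ is orthogonal to the true minimizer, both problems have the same solution. We shall find such an $E$ inside a small space $V$ that does not depend on the solution, and use a net in $V$.

Fix $\kappa$. By Theorem 3a) there is a fixed power $k_0\ge L^2$ of $L$ such that $\sqrt{k_0}\ge4\|Gx\|_\infty/\operatorname{dist}(x,\mathcal U)$ w.h.p. Let $V_0$ be a uniformly random $k_0$-dimensional subspace, independent of the data, with projection $\Pi_0$. On any plane chosen independently of $V_0$ we have, w.h.p.,

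$$\tfrac12\sqrt{k_0/n}\,\|z\|\le\|\Pi_0z\|\le2\sqrt{k_0/n}\,\|z\|.\tag{13}$$

This follows from (G1) and (G2).

We use the spaces $V=V_0+\mathbb Ra$, where $a$ is a coordinate vector or $a=g_i/\sqrt n$. W.h.p. the projections onto $V$ of $v$, $\ell$ and all rows other than $g_i$ have length at most $\Lambda$. In particular the side conditions $x\in\mathcal A$, $x\perp E$ are well conditioned for $E\subset V$.

**Lemma 5:** *For each $\kappa$, w.h.p., all $u\in\mathcal U$ and $\vartheta\in\mathbb R$ satisfy $\|Gu\|_\infty\le\Lambda\|\vartheta\mathbf 1-Gu\|_w$.*

*Proof.* Given $V$, take a net of mesh $m^{-C}$ among its hyperplanes $E$, and such a net in the unit sphere of each $E$. Their total size is at most $e^\Lambda$.

For $E$ in the net let $w^E$ be the weights of the restricted problem. If possible, choose from the restricted data a subspace $\mathcal M$ of dimension $k_1=\lceil K/\Lambda\rceil$ on which

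$$G^Tq\in E,\qquad\mathbf 1^Tq=0,\qquad\|q\|_{1/w^E}\le\Lambda\sqrt\kappa\,\|q\|.$$

Given the restricted data, the projections $\Pi_Eg_j$ with $j\ne i$ are independent and uniform on spheres. Suppose that their radii lie in $[\sqrt{k_0}/4,\Lambda]$. For a unit vector $e\in E$, the $g_j^Te$ are then independent and centred, are bounded by $\Lambda$, and have variance at least $1/16$. So $\|\Pi_{\mathcal M}Ge\|^2$ has mean at least $(k_1-1)/16$. By (T), the inequality $\|\Pi_{\mathcal M}Ge\|\ge\sqrt{k_1}/8$ fails with probability at most $4e^{-K/\Lambda}$. This beats the size of the nets.

Now take $E$ next to $V\cap x^\perp$. By the Remark, $w^E$ is practically $w$, so $\mathcal M$ exists by Theorem 3c). The condition on the radii holds because (13) gives $\operatorname{dist}(\Pi_0g_j,\mathbb R\Pi_0x)\ge\sqrt{k_0}/3$. For $p=\vartheta\mathbf 1-Gu$ we get

$$c\sqrt{k_1}\,\|\Pi_Eu\|\le\|\Pi_{\mathcal M}G\Pi_Eu\|=\|\Pi_{\mathcal M}p\|\le\Lambda\sqrt\kappa\,\|p\|_w.$$

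Since $\|u\|\le m^C\|p\|_w$, the rounding of $E$ is harmless. Thus, with $\epsilon=\Lambda\|p\|_w/\sqrt n$,

$$|e^Tu|\le\epsilon\|e\|\qquad\text{for all }e\in V\cap x^\perp.$$

Put $h=\Pi_0x/\|\Pi_0x\|^2$ and $\beta=h^Tu$. By (13), $\|h\|\le\Lambda\sqrt n$. The choice $e=a-(a^Tx)h$ gives

$$|a^T(u-\beta x)|\le\epsilon\big(1+\Lambda\sqrt n\,|a^Tx|\big).$$

Summing squares over the coordinate vectors yields $\|u-\beta x\|\le\Lambda\sqrt n\,\epsilon$. As $u\in\mathcal U$ and $\operatorname{dist}(x,\mathcal U)\ge1/\Lambda$, it follows that $|\beta|\le\Lambda\sqrt n\,\epsilon$. Finally take $a=g_i/\sqrt n$ and use $|g_i^Tx|\le\Lambda$. ∎

**Theorem 6:** *W.h.p., $|d\ln s_i/d\ln\kappa|\le\Lambda$ for all $i$ and all $\kappa\in[\kappa_2,\kappa_1]$.*

*Proof.* By the Remark we may fix $\kappa$, and we fix $i$. Let

$$\mathcal L=\{\vartheta\mathbf 1-Gu\mid u\in\mathcal U,\ \vartheta\in\mathbb R\},\qquad\psi_j=\kappa\,\partial_\kappa Y_j/w_j .$$

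Differentiating (1) shows that $p=ds/d\ln\kappa=\vartheta\mathbf 1-Gu$ is the projection of $\psi$ onto $\mathcal L$ in the norm $\|\cdot\|_w$. By (2) and Theorem 3a), $|\psi_j|\le\Lambda s_j$ and $\|\psi\|_w\le\Lambda\sqrt K\kappa$.

Let $p'=\vartheta'\mathbf 1-Gu'$ be the projection under the additional condition $g_i^Tu'=0$. By (1),

$$N|\vartheta|=|y^Tp|\le\|y\|_{1/w}\|\psi\|_w\le\Lambda K\kappa^2,$$

and likewise for $\vartheta'$. With (3) this gives $|\vartheta|,|\vartheta'|\le\Lambda\kappa^3\le\Lambda s_i$.

Put $q'=W(\psi-p')$. Then $\mathbf 1^Tq'=0$ and $|q_i'|=w_i|\psi_i-\vartheta'|\le\Lambda y_i$. There are multipliers $\zeta,\nu',q_0$ with

$$G^T(q+\nu'\omega)+q_0v=0,\qquad q:=q'+\zeta e_i.\tag{14}$$

On $F$ we have $w_j\le\Lambda$, and $\sum_Fw_j\le\Lambda s^Ty/\kappa^2\le\Lambda K$. Since $\|q'\|_{1/w}\le\|\psi\|_w$, Cauchy–Schwarz gives $|q_F'|_K\le\Lambda\kappa$. Theorem 3b) yields

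$$\|q\|_*\le\Lambda\kappa+\Lambda|\zeta|/\sqrt K.\tag{15}$$

We next show that $q_i$ is no larger than a typical coordinate. By (13) and the choice of $k_0$, the shortest $h\in V_0$ with $h^Tx=g_i^Tx$ and $h^Tu'=0$ has length

$$\frac{|g_i^Tx|}{\operatorname{dist}(\Pi_0x,\mathbb R\Pi_0u')}\le\frac{\sqrt n}2.$$

Add a vector of $V_0\cap\{x,u'\}^\perp$ to make $\|h\|=\sqrt n/2$. The unit vector $e$ in the direction of $g_i-h$ lies in $V=V_0+\mathbb Rg_i$. It is orthogonal to $x$ and $u'$, and $g_i^Te\ge\sqrt n/3$.

Restrict both the barrier problem and the projection defining $p'$ to $e^\perp$. This changes neither solution. The vectors $v,\ell,g_i,h$ are almost orthogonal. So the restricted multipliers are unique, agree with those in (14), and are stable under rounding of $e$.

For a fixed $e'$ in a net of the unit sphere of $V$, the restricted values of $q,\nu',q_0$ do not depend on the signs of $v^Te'$ and of the $g_j^Te'$ with $j\ne i$. These signs are independent and uniform, and the moduli are at most $\Lambda$. Apply Hoeffding's inequality to all $e^\Lambda$ net points. Then take the inner product of (14) with the net point next to $e$. We obtain, w.h.p.,

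$$\sqrt n\,|q_i+\nu'\omega_i|\le\Lambda\big(\|q+\nu'\omega\|+|q_0|\big)+m^{-2}.$$

By (5) and (15) this implies $|q_i|\le\Lambda\kappa+|\zeta|/2$. As $\zeta=q_i-q_i'$, we get $|\zeta|\le\Lambda(\kappa+y_i)$.

Put $\Xi=|g_i^Tu|$. By (14),

$$\|p-p'\|_w^2=q'^T(p-p')=\zeta\,g_i^Tu\le\Lambda(\kappa+y_i)\,\Xi .$$

If $s_i\ge\kappa/L^2$, then $\kappa+y_i\le\Lambda s_i$. Lemma 5, applied to $p-p'$, gives $\Xi\le\Lambda s_i$.

If $s_i<\kappa/L^2$, then $y_i\ge\kappa$, and $w_i\ge y_i/(2s_i)$ gives $(p_i-p_i')^2\le\Lambda s_i\Xi$. Since $|p_i-p_i'|\ge\Xi-\Lambda s_i$, again $\Xi\le\Lambda s_i$.

In both cases $|p_i|\le\Xi+|\vartheta|\le\Lambda s_i$. ∎

From now on $C_1$ is fixed, and $\Lambda$ may depend on it. We use the standard guarantee of the ellipsoid method: in dimension $k$ it minimizes a convex function over a ball, up to $\epsilon$ times its oscillation, in $O(k^2\ln(1/\epsilon))$ steps.

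**Theorem 7:** *Under the assumptions of Section 2, w.h.p., Algorithm PATH needs at most $\Lambda$ iterations. It returns $x\in\mathcal A$ with $\|x\|\le\Lambda$ and $\max_j(g_j^Tx-b_j)\le\theta^*(\gamma)+e^{-L}$.*

*Proof. Start.* By (3) and Theorem 3a), all slacks at $\kappa_1$ exceed some $\underline s=1/\Lambda$. We take $\underline s$ so small that $Y_j(\underline s)\ge1$. The continuation then leaves the minimizer unchanged. Begin at $x^0$ with $\theta=\|Gx^0\|_\infty+1$, where the function value is at most $\Lambda n$.

For the continued functions, the $j$-th summand is at least $\omega_j\max(s_j,0)/2$, and $\phi_j''\le\Lambda$. For $j\notin J$ we also have $\phi_j''\le\Lambda\phi_j$, because $\phi_j(s)\ge sY_j(s)/(4L^2)$ for $s\ge\underline s$. Hence $\sum_j\phi_j''\le\Lambda n$ on the initial sublevel set. The vector $(\phi_j'')_j/\Lambda$ is thus a convex combination of indicator vectors of sets of size at most $n$. By Lemma 1a) the Hessian is at most $\Lambda nI$.

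On the same sublevel set, all but $n/100$ rows of $J$ have $s_j\le\Lambda$ and therefore $\phi_j''\ge1/\Lambda$. By (4) the Hessian is at least $(n/\Lambda)I$. So $\Lambda$ gradient steps give accuracy $m^{-C}$.

*Typical step.* Suppose $|\ln(\hat s_j/s_j)|\le1/(4L^2)$ for all $j$. By Theorem 6, a reduction of $\ln\kappa$ by $1/\Lambda$ changes each $\ln s_j$ by at most $1/(4L^2)$. The new point of the path therefore minimizes the continued function. By (2), the Hessian of that function is everywhere within a factor $3$ of the Hessian at $\hat s$. Each Newton step contracts the error by $8/9$ in the corresponding norm, so $O(L)$ steps restore the accuracy. There are at most $\Lambda$ typical steps.

*Termination.* Now $K=L^{C_1}\le\Lambda$. Let $s^*$ be optimal for (Q), and let $y^*\ge0$ be a complementary dual solution, normalized as in (1). From $(s-s^*)^T(y-y^*)=0$ we get $s^Ty^*\le s^Ty\le\Lambda\kappa^2$. Hence $\|(y^*-y)_F\|_1\le\Lambda\kappa$, and Theorem 3b) gives $\|y^*-y\|_\infty\le\Lambda\kappa$.

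The computed multipliers are within a factor $2$ of $y$. For a suitable threshold, every selected row therefore has $y_j^*>0$ and is tight at the optimum. By Theorem 3a) at least $n-\Lambda$ rows are selected. Any $n$ rows are almost surely linearly independent, so the remaining dimension is at most $\Lambda$. As in Lemma 2, the optimal $x$ of (Q) has norm at most $\Lambda$. So $\Lambda$ ellipsoid steps suffice. ∎

## 5 Stochastic Geometry of the Optimal Vertex

We return to (P), with arbitrary fixed $0<b_1\le\dots\le b_m$ and $m\ge n\ge3$. Let $\lambda\ge\ln m$ be an integer exceeding a large constant $\lambda_0$. Put

$$L=\lambda^3,\qquad\delta=e^{-\lambda^2}.$$

Call $n$ *large* if $n\ge L^{2C_1}$, and assume $m\ge N$ in that case. The numbers

$$\mu_k=\min_{\|x\|=1}\max(-v^Tx,g_1^Tx,\dots,g_k^Tx)$$

are nondecreasing in $k$, and $\mu_0<0$.

**Lemma 8:** *With probability at least $1-e^{-\lambda}/2$ the following holds.*

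*a) $|\mu_k|\ge\delta$ for all $k$. If $n$ is large, then $\mu_N<0$.*

*Suppose $\mu_m>0$, and let $k$ be the first index with $\mu_k>0$. Then $x_{opt}$ exists, and with $R=\|x_{opt}\|$:*

*b) $b_k/\sqrt n\le R\le b_k/\delta$, and $g_j^Tx_{opt}\le\lambda R$ for all $j$.*

*c) If $x\in X$, $\|x\|\le b_k/\delta^2$ and $v^Tx\ge v^Tx_{opt}-\delta^8b_k$, then the $n$ smallest slacks at $x$ belong to the optimal basis.*

*d) If $n$ is large, then $\max(|v^Tx_{opt}|,|\ell^Tx_{opt}|)\ge R\sqrt n/\lambda^2$.*

*Proof.* Independent positive factors make $v$ and the $g_j$ standard Gaussian. We may assume that all factors are at most $\lambda$. This event, and each event used below, fails with probability at most $m^Ce^{-c\lambda^2}$.

a) The number $|\mu_k|$ is the distance from $0$ to the boundary of $\operatorname{conv}(-v,g_1,\dots,g_k)$. It suffices to bound this distance from below by $\delta'=\lambda\delta$ for the Gaussian vectors. We use a boundary estimate in the spirit of [5].

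Let $-z$ be the mean of these vectors and $Q$ their centred hull. Then $z$ is Gaussian with covariance $I/(k+1)$ and is independent of $Q$. Suppose $z$ is within $\delta'$ of $\partial Q$. Then it lies in the closed $\delta'$-neighbourhood of $Q$, which is convex, while one of the points $z\pm3\sqrt n\,\delta'e_l$ does not. Integration along coordinate lines bounds the probability of this by $6n^{3/2}\sqrt{m+1}\,\delta'$.

Let $n$ be large. Apply (G2) to the components of the Gaussian rows of $J$ orthogonal to $v$, with $\Omega$ the set of nonnegative unit vectors. The expectation in (G2) is at most $\sqrt{N/2}<0.75\sqrt n$. Together with (G1), this shows that every vector of $\operatorname{cone}(g_1,\dots,g_N)$ makes an angle at least $c$ with $v$. Projecting $v$ onto the polar cone gives a unit vector $x'$ with

$$G_Jx'\le0,\qquad v^Tx'\ge c\sqrt n.\tag{16}$$

Hence $\mu_N\le0$, and so $\mu_N<0$.

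b) Every $x\in X$ with $v^Tx\ge0$ satisfies $\delta\|x\|\le b_k$. This gives existence and the upper bound. As $\mu_{k-1}<0$, some row $j\ge k$ is tight at $x_{opt}$, which gives the lower bound.

Let $x^{(j)}$ maximize $v^Tx$ over the ball of radius $b_j/\lambda$ under all constraints except the $j$-th. It is independent of $g_j$, so we may assume $g_j^Tx^{(j)}\le\lambda\|x^{(j)}\|$. Then $x^{(j)}\in X$. If $R\le b_j/\lambda$, uniqueness gives $x_{opt}=x^{(j)}$. Otherwise $g_j^Tx_{opt}\le b_j<\lambda R$.

c) Condition on the optimal basis, its rows and $v$. The other rows are then independent, each conditioned on an event of probability at least $1/2$. Since $f\le1$, all their slacks are at least $\delta R$, except with probability $2m\delta$.

Put $\rho=b_k/\delta^2$. Let $H$ be the support function of $X\cap\{\|x\|\le\rho\}$, and let $\tilde v$ be the Gaussian multiple of $v$. The quantity

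$$H(\tilde v+\delta^5e_l)+H(\tilde v-\delta^5e_l)-2H(\tilde v)$$

is nonnegative. Its mean is at most $\rho\delta^{10}$, because the Gaussian average of a $\rho$-Lipschitz function has second derivatives at most $\rho$. By Markov's inequality we may assume that it is at most $\rho\delta^{9.5}$, for all $l$ and all possible values of $k$.

For $x$ as in c), the same quantity is at least $\delta^5|e_l^T(x-x_{opt})|-\lambda\delta^{10}\rho$. Hence $\|x-x_{opt}\|\le\delta^4\rho\le\delta^2\sqrt n\,R$. Every slack at $x$ thus differs from that at $x_{opt}$ by less than $\delta R/2$.

d) If $b_N\le c'R$ for a small constant $c'$, then (4) gives

$$\sqrt n\,\ell^Tx_{opt}\le2Nb_N-\|G_Jx_{opt}\|_1\le-cnR.$$

Otherwise use $x'$ from (16). It is independent of the rows outside $J$, so we may assume $Gx'\le\lambda\mathbf 1$. Then $b_Nx'/\lambda\in X$, and $v^Tx_{opt}\ge cc'R\sqrt n/\lambda$. ∎

## 6 The Average Complexity under Rotation Symmetry

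Put $\varepsilon=\delta^{14}$. For $b'\in[0,L]^k$ and a target value $\alpha$, the following procedure looks for a point at which

$$\Theta(x)=\max\Big(\alpha-v^Tx,\ \max_{j\le k}(g_j^Tx-b_j')\Big)$$

is negative. It *succeeds* if it meets such a point.

**Procedure FIND$(k,b',\alpha)$**

1) If $n$ is not large, minimize $\Theta$ over the unit ball by the ellipsoid method, with accuracy $\varepsilon/2$.
2) If $n$ is large (and $k\ge N$), divide $\{1/L\le\|\gamma\|_\infty\le2\}$ into four rectangles. On each of them minimize $\max(\alpha-\gamma_1\sqrt n,\ \theta^*(\gamma))$ by nested ternary search with $O(\lambda^2)$ rounds per coordinate. Evaluate $\theta^*$ by PATH, applied to the first $k$ rows and $b'$. Abort any call of PATH that exceeds the bound of Theorem 7.

The function in 2) is convex. It is $\Lambda\sqrt n$-Lipschitz, because $\|Gx^0\|_\infty\le\Lambda\|\gamma\|$. By convexity, a round of ternary search loses at most twice the evaluation error, and $e^{-L}$ is far below $\varepsilon$.

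Suppose that all calls of PATH behave as in Theorem 7. Then FIND returns only points of norm at most $\Lambda$. It succeeds whenever there is a *witness* $\bar x$, meaning

$$\|\bar x\|\le1,\qquad\Theta(\bar x)\le-\varepsilon,\qquad\text{and, for large }n,\quad\max(|v^T\bar x|,|\ell^T\bar x|)\ge\sqrt n/L.$$

**Algorithm SOLVE**

*Initialization:* Normalize the rows, sort them by $b_j$, and set $\lambda=\lceil\max(\ln m,\lambda_0)\rceil$.

*Typical round:*

1) If $n$ is large and $m<N$, append $N-m$ independent random rows with right-hand side $b_m$, for this round only.
2) If FIND$(m,0,0)$ succeeds, STOP. The point found spans an improving ray.
3) Find by binary search the first $k$ for which FIND$(k,0,0)$ fails. For large $n$ search only among $k>N$.
4) For each $M=2^ib_k\in[b_k/\sqrt n,\ 4b_k/\delta]$, $i\in\mathbb Z$, put $b_j'=\min(b_j/M,L)$. Bisect $\alpha\in[-1,\sqrt n]$ with FIND$(m,b',\alpha)$ down to resolution $\varepsilon$. Multiply the best point found by $M$, and take the rows with the $n$ smallest slacks. If they form a primal and dual feasible basis, STOP with its vertex.
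5) Double $\lambda$ and begin the next round.

**Theorem 9:** *There is an absolute constant $C$ with the following property. Let $m\ge n\ge3$. Let the directions of the nonzero vectors $a_1,\dots,a_m,v$ be independent, uniformly distributed, and independent of their lengths. This covers every distribution of the RSM.*

*Then Algorithm SOLVE solves (P) almost surely, and its total number $\mathcal N$ of iterations satisfies*

$$E[\mathcal N]\le(\ln m)^C,\qquad P(\mathcal N>\lambda^C)\le e^{-\lambda}\quad\text{for all }\lambda\ge\ln m.$$

*Proof.* Every output is verified and therefore correct. A round with parameter $\lambda$ costs $\lambda^{O(1)}$ iterations. We show that it stops with probability at least $1-e^{-\lambda}$.

Given the lengths, the arguments $(k,b',\gamma)$ of all possible calls of PATH lie in a fixed set of size $e^{O(\lambda^2)}$. Each call fails with probability at most $e^{-cL^2}=e^{-c\lambda^6}$. So we may assume Lemma 1 and Theorem 7 for all of them, together with Lemma 8.

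If $\mu_k<0$, a unit vector attaining $\mu_k\le-\delta$ is a witness for FIND$(k,0,0)$. For large $n$ its last property follows from (4). If $\mu_k>0$, this call cannot succeed. Thus step 2 stops when $\mu_m<0$, which includes the case of appended rows. Otherwise step 3 finds the index $k$ of Lemma 8.

By Lemma 8b), some $M$ in step 4 satisfies $2R\le M\le4R$. Let $x_1$ be a unit vector attaining $\mu_{k-1}$, multiplied by $b_k/(2\sqrt n)$. Then $\|x_1\|\le R/2$ and $v^Tx_1\ge0$, and all slacks at $x_1$ are at least $\delta b_k/(2\sqrt n)$. Put

$$\bar x=\big((1-\delta^{11})x_{opt}+\delta^{11}x_1\big)/M.$$

We have $\|\bar x\|\le1$ and $b_j/M-g_j^T\bar x\ge\delta^{13}/(8\sqrt n)\ge\varepsilon$. Lemma 8b) gives $g_j^T\bar x\le\lambda+1\le L-\varepsilon$. Lemma 8d) gives the last property of a witness. So $\bar x$ is a witness for every

$$\alpha\le v^Tx_{opt}/M-\delta^{11}\sqrt n-\varepsilon.$$

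After multiplication by $M$, the bisection therefore delivers a point of $X$ with norm at most $\Lambda M\le b_k/\delta^2$. Its objective gap is at most $2\delta^{11}\sqrt n\,M\le\delta^8b_k$. By Lemma 8c) it reveals the optimal basis, and the round stops.

A later round with parameter $2\lambda$ is thus reached with probability at most $e^{-\lambda}$. Summing the costs over the rounds gives both assertions. Constant factors are absorbed by the exponent, since $\ln m\ge\ln3>1$. All bounds are uniform in the lengths, so they remain valid after averaging over them. ∎

## References

[1] Anstreicher, K.M., Ji, J., Potra, F.A., Ye, Y. (1999): *Probabilistic analysis of an infeasible-interior-point algorithm for linear programming*, Mathematics of Operations Research 24, p. 176–192.

[2] Asgari, K., Montanari, A., Saeed, B. (2025): *Local minima of the empirical risk in high dimension: General theorems and convex examples*, arXiv:2502.01953.

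[3] Borgwardt, K.H. (1987): *The Simplex Method – A Probabilistic Analysis*, Springer.

[4] Cantarella, J., Chapman, K., Reiter, P., Shonkwiler, C. (2018): *Open and closed random walks with fixed edgelengths in $\mathbb R^d$*, arXiv:1806.00079.

[5] Dunagan, J., Spielman, D.A., Teng, S.-H. (2003): *Smoothed analysis of interior-point algorithms: Condition number*, arXiv:cs/0302011.

[6] El Karoui, N. (2018): *On the impact of predictor geometry on the performance on high-dimensional ridge-regularized generalized robust regression estimators*, Probability Theory and Related Fields 170, p. 95–175.

[7] Gordon, Y. (1988): *On Milman's inequality and random subspaces which escape through a mesh in $\mathbb R^n$*, Lecture Notes in Mathematics 1317, p. 84–106.

[8] Halko, N., Martinsson, P.-G., Tropp, J.A. (2011): *Finding structure with randomness*, SIAM Review 53, p. 217–288.

[9] Huhn, P., Borgwardt, K.H. (1998): *An upper bound for the average number of iterations required in phase II of an interior-point-method*, Operations Research Proceedings 1997, p. 19–24.

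[10] Huhn, P., Borgwardt, K.H. (2002): *Interior-point methods: worst case and average case analysis of a phase-I algorithm and a termination procedure*, Journal of Complexity 18, p. 833–910.

[11] Jiang, S., Kyng, R., Zöcklein, G. (2026): *Solving linear programs in truly matrix multiplication time*, arXiv:2612.24403.

[12] Lee, Y.T., Sidford, A. (2013): *Path finding I: Solving linear programs with $\tilde O(\sqrt{\mathrm{rank}})$ linear system solves*, arXiv:1312.6677.

[13] Li, Y., Tang, J., Fang, C. (2026): *Strongly polynomial linear programming in $O(nm^2+m^{50})$ operations*, arXiv:2612.15390.

[14] Liu, Y.P., Sidford, A. (2020): *Faster divergence maximization for faster maximum flow*, arXiv:2003.08929.

[15] Maillard, A., Ben Arous, G., Biroli, G. (2019): *Landscape complexity for the empirical risk of generalized linear models*, arXiv:1912.02143.

[16] Mizuno, S., Todd, M.J., Ye, Y. (1993): *On adaptive-step primal-dual interior-point algorithms for linear programming*, Mathematics of Operations Research 18, p. 964–981.

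[17] Talagrand, M. (1996): *A new look at independence*, Annals of Probability 24, p. 1–34.

[18] Ye, Y. (1994): *Toward probabilistic analysis of interior-point algorithms for linear programming*, Mathematics of Operations Research 19, p. 38–52.
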